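# Two Leaders Are Easier Than One: Equilibria That Need No Knowledge of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational agent in a network of unknown size $n$ can pose as several agents. For this reason Leader Election has no equilibrium unless $n$ is known almost exactly. We ask what happens when there is more than one seat to fill. We use the model of Afek, Rafaeli and Sulamy: a synchronous 2-connected network, a single cheater, no id collisions, and agents that care about their own output and never prefer an erroneous outcome to a legal one. For every $k\ge2$, we show that electing exactly $k$ leaders has an equilibrium with no knowledge of $n$. So does Renaming into $1,\dots,n$, even when the names must form a uniformly random permutation.

Both results follow from a classification of *tiered* problems, in which the agents fill a fixed sequence of groups of seats, in order. We require equilibrium in every instance, and hence under every prior. For any known range of $n$, an equilibrium exists if and only if the problem does not coincide with Leader Election at two sizes in the range. For ranges that start at 4 or above, an equilibrium with a uniformly random outcome exists if and only if, at every size but the smallest, the last occupied group holds either all the agents or at most half of them.

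## 1 Introduction

Many distributed algorithms begin by handing out roles: a coordinator, a few replicas, or a time slot for each participant. Rational participants care which role they receive. When nobody knows how many participants there are, an agent can compete under several identities.

Afek, Rafaeli and Sulamy [4] measured how much knowledge is needed to make such *duplication* unprofitable. Their agents know that $\alpha\le n\le\beta$. Leader Election is their most demanding problem: with a uniform prior it needs $\beta\le\alpha+1$. At the other end are the *unbounded* problems, which need no knowledge of $n$. They found two. Orientation is decided on each edge separately, and Partition is solved only on even rings. They asked whether there is an unbounded problem without such limitations.

We ask whether the difficulty of Leader Election comes from holding an election or from having a single winner. Suppose that a system needs two coordinators on distinct machines. Give every link a random ticket, drawn jointly by its endpoints, and elect both endpoints of the winning link. A cheater may invent nodes, join them by links, and fix the tickets of those links. But if an invented link wins, both seats go to one real agent and the outcome is erroneous. If a real link wins, it is the link that would have won anyway. Thus two leaders can be elected with no knowledge of $n$. Dismissing one of the two afterwards does not solve Leader Election, because the victory of an invented link then becomes a legal outcome.

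We determine how far this extends. In a *tiered* problem the seats come in groups, and each group is filled before the next is opened. Examples are electing $k$ leaders, forming numbered teams, and Renaming. We prove that within this class Leader Election is the only obstacle to equilibrium (Theorem 5.1).

A lottery on links favors agents of high degree, so we also ask for *fair* equilibria, in which all legal outcomes are equally likely. Here the threshold is one half. Fairness is impossible if, at some size above $\alpha$, the last group holds a majority of the agents but not all of them. Otherwise it is possible, apart from one boundary case with $\alpha=3$ that we leave open (Theorem 5.2). In particular, the agents can draw a uniformly random permutation of themselves even though almost all of the network they see may be fictitious.

Table 1 lists the main special cases. Our equilibria hold in every instance, and our impossibility results refer to the same prior-free notion (Definition 2.1).

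| Problem | Equilibrium | Fair equilibrium |
|---|---|---|
| Leader Election (cf. [1, 3, 4]) | iff $\alpha=\beta$ | iff $\alpha=\beta$ |
| $k$-Leader Election, $k\ge2$ | unbounded | iff $\alpha=\beta$ or $\beta\le2k$ |
| Renaming | unbounded | unbounded |
| Teams of size $g\ge3$ | unbounded | unbounded |

*Table 1: The knowledge needed in general 2-connected networks.*

### 1.1 Related Work

Abraham, Dolev and Halpern [1] introduced Leader Election for rational agents. Afek, Ginzberg, Landau Feibish and Sulamy [2] gave a Wake-Up building block and an equilibrium for Renaming. The equilibria in both papers assume that $n$ is known.

Duplication, also called the Sybil attack [8], is the subject of [4] and of its later version with Mansour [3]. In both, Partition and Orientation are the only problems shown to be unbounded. Bank, Sulamy and Waserman [5] deter duplication through the risk of collision in a small id space. We know of no earlier equilibrium for Renaming or for electing several leaders when neither $n$ nor the id space is bounded.

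We use several known ideas. The Partition algorithm in [4], credited there to Mukhtar, tosses coins on links and relies on the fact that some duplications make the output erroneous. SybilGuard [11] exploits an attacker's inability to create many links to honest nodes. Our first algorithm visits the nodes in the order of Prim's algorithm [10]. Our coin combines the simultaneous disclosure of [4] with Chaum's masking [6] and replicated secret sharing [9]. Theorem 3.3 is in the spirit of arguments that force proportional rewards in blockchains [7].

## 2 Model

We follow [4]. The network is a simple 2-vertex-connected graph $G=(V,E)$ on $n\ge3$ agents. Agents have distinct ids from $\mathbb N$ and private randomness. They start together and communicate over private links in synchronous rounds, so a message cannot depend on other messages of the same round.

Agents have *$(\alpha,\beta)$-Knowledge*: they know that $\alpha\le n\le\beta$, where $3\le\alpha\le\beta\le\infty$. They know nothing else about the network beyond their own links. We write $(\alpha,\beta]$ for the set of integers $m$ with $\alpha<m\le\beta$.

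One agent $a$, the *cheater*, may deviate arbitrarily. The others form the set $H$ of *honest* agents, which is connected because $G$ is 2-connected. As in [4] we disregard id collisions: the ids under which $a$ introduces itself to its neighbors are not ids of honest agents. However many agents it simulates, $a$ produces one output, and legality is judged on the $n$ real outputs.

### 2.1 Equilibrium

An outcome is *legal* or *erroneous*. It is always erroneous if an agent aborts or never outputs. Utilities satisfy *Solution Preference*: no erroneous outcome is better than any legal one. On legal outcomes, an agent's utility depends only on its own output. An *instance* specifies the network, the ids and the utilities.

**Definition 2.1.** An algorithm is an *equilibrium* if the following hold in every instance with $\alpha\le n\le\beta$.

1. When all agents follow it, the outcome is legal with probability 1.
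2. No agent can raise its expected utility by deviating alone, even with a strategy that depends on the instance.

It is *fair* if, when all agents follow it, the outcome is uniform over the legal output vectors. A problem is *unbounded* if it has an equilibrium with $(3,\infty)$-Knowledge.

By averaging over instances, such an algorithm is a Bayes–Nash equilibrium under every prior. Nor can an agent gain at a later point of an honest execution, since waiting for that point and then deviating is itself a strategy. Our algorithms are therefore also equilibria in the sense of [3, 4].

**Observation 2.2.** Suppose that for each value $y$, a deviation does not increase the probability that the outcome is legal and $a$ outputs $y$. Then the deviation is not profitable.

Indeed, subtract the least utility of a legal outcome from all of $a$'s utilities. Legal outcomes then have nonnegative utility, and erroneous ones have nonpositive utility.

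### 2.2 Tiered Problems

A *tiered problem* is a sequence of integer *roles* $1=r(1)\le r(2)\le\cdots$, known to all agents. An output vector is legal if it is a rearrangement of $r(1),\dots,r(n)$. The indices are called *positions*, and the positions that share a role form a *tier*. Let
$$t(m)=|\{i: r(i)<r(m)\}|$$
be the number of positions that precede the tier of $m$. The main examples are:

- **$k$-Leader Election:** $r(m)=1$ for $m\le k$, and $r(m)=2$ otherwise.
- **Renaming:** $r(m)=m$.
- **Teams of size $g$:** $r(m)=\lceil m/g\rceil$.

Note that $t(m)=1$ exactly when the problem on $m$ agents is Leader Election.

## 3 Impossibility Results

In this section every agent has utility 1 if the outcome is legal and it outputs role 1, and utility 0 otherwise. The first theorem is the known attack on Leader Election [1, 4], stated for Definition 2.1.

**Theorem 3.1.** If $t(m)=1$ for some $m\in(\alpha,\beta]$, there is no equilibrium.

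*Proof.* We have $m\ge4$, and the problem is Leader Election on both $m-1$ and $m$ agents. Assign the ids $1,\dots,m$ uniformly at random to an oriented ring of $m$ nodes. Merge two fixed adjacent nodes into an agent $a$ that keeps the id of the first.

By rotational symmetry, $a$ is elected in the smaller ring with average probability $1/(m-1)$. If it simulates both nodes, one of them is elected with average probability $2/m>1/(m-1)$. So the deviation is profitable for some assignment of ids. ∎

**Theorem 3.2.** If $0<t(m)<m/2$ for some $m\in(\alpha,\beta]$, there is no fair equilibrium.

*Proof.* Let $t=t(m)$, and let $s\le t$ be the size of the first tier. In a ring of $m-1$ agents, a fair algorithm gives $a$ role 1 with probability $s/(m-1)$.

Let $a$ simulate two adjacent nodes. They receive the roles $1$ and $r(m)$, in some order, with probability
$$\frac{2s(m-t)}{m(m-1)}>\frac{s}{m-1}.$$
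In that event $a$ outputs 1 and the outcome is legal. ∎

For a fixed number of leaders, even approximately equal chances are impossible without an upper bound on $n$. The average agent is elected with probability $k/n$, but an agent with more links may have to receive proportionally more.

**Theorem 3.3.** Fix an equilibrium for $k$-Leader Election with $\beta=\infty$, an integer $d\ge2$, and $\varepsilon>0$. There are arbitrarily large instances in which one agent has degree $4d$, all others have degree 4, and that agent is elected with probability at least $(1-\varepsilon)dk/n$.

*Proof.* Run the algorithm on a large square torus with $N$ nodes and fixed ids. Call $d$ nodes *spread* if their pairwise distances are at least 3.

Draw nodes $s_1,\dots,s_d$ uniformly, independently of each other and of the execution. Each $s_i$ is a leader with probability $k/N$. Condition on $s_i$ and on the leaders. Another $s_j$ is a leader with probability at most $dk/N$. Since a ball of radius 2 has 13 nodes, the sample fails to be spread with probability at most $13\binom d2/N\le7d^2/N$. Summing over $i$ and averaging, some spread set $S$ contains exactly one leader with probability at least
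$$\frac{dk}{N}\left(1-\frac{dk+7d^2}{N}\right).\tag{1}$$

Merge $S$ into one agent $a$. The resulting graph is simple and has $n=N-d+1$ nodes. Deleting a node other than $a$ leaves it connected, since this is true in the torus. Deleting $a$ also leaves it connected, since a path through $s\in S$ can be rerouted along the eight nodes surrounding $s$. So the graph is 2-connected.

By simulating the nodes of $S$, agent $a$ obtains expected utility at least (1). In equilibrium it obtains at least as much by following the algorithm. Now let $N$ grow. ∎

## 4 Algorithms

Both of our algorithms first map the network and then put the nodes of the map in order. The node in position $m$ outputs $r(m)$. When all agents follow them, both use an expected polynomial number of rounds and bits. The proofs for this section are in Appendix A.

### 4.1 Building Blocks

An agent aborts whenever an expected message is missing or malformed. In the analysis we fix the cheater's random choices, so all probabilities are over the choices of the honest agents.

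**Wake-Up** (after [2]). In round 1 neighbors exchange ids. Each agent forms a record of its own id and the ids it heard, and the records are flooded. Once an agent holds a record for every id mentioned in its records, it fixes the graph $G'=(V',E')$ that they describe and sets $N=|V'|$. It keeps forwarding records, and in round $N+2$ it sends $G'$ to its neighbors. It aborts unless all of the following hold:

- It fixed $G'$ before round $N+2$.
- $G'$ is simple and 2-connected, and $\alpha\le N\le\beta$.
- The ids it heard are distinct and are exactly its neighbors in $G'$.
- Every neighbor sent it the same $G'$ in round $N+2$.

**Lemma 4.1.** Either the outcome is surely erroneous, or all honest agents finish Wake-Up in the same round with the same graph $G'$, which does not depend on their random choices. In the latter case $G'[H]=G[H]$, and the links between $H$ and $a$ correspond one-to-one to the edges between $H$ and $V'\setminus H$.

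From now on we assume the latter case. The $N-n+1$ nodes of $V'\setminus H$ are called *duplicates*.

**Publish.** Announcements are flooded for $N$ rounds, and then neighbors compare their tables of announcements. An agent aborts if its table is incomplete, misstates its own announcements, or differs from a neighbor's table. Since $H$ is connected, either an honest agent aborts or all honest agents hold the same table, with correct honest entries.

**Transmit$(x,y,s)$.** This block sends $s\in\mathbb Z_q$ from node $x$ to node $y$. On each edge $uv$, the endpoint $u$ with the smaller id draws a fresh uniform $\varphi(u,v)\in\mathbb Z_q$ and sends it to $v$. Put $\varphi(v,u)=-\varphi(u,v)$ and $\delta(v)=\sum_u\varphi(v,u)$. Node $x$ publishes $\delta(x)+s$, and each $v\notin\{x,y\}$ publishes $\delta(v)$. Since $\sum_v\delta(v)=0$, node $y$ recovers $s$ by adding $\delta(y)$ to the published values.

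**Coin$(\mathcal F,q)$.** Here $\mathcal F$ is a family of nonempty subsets of $V'$.

1. For each $K\in\mathcal F$, the member of $K$ with the smallest id draws a uniform $s_K\in\mathbb Z_q$ and transmits it to each other member. All transmissions run in parallel.
2. In a single round, each node sends to all its neighbors the values $s_K$ of the sets that contain it.
3. Each $s_K$ is published by the node that drew it. An agent aborts if a published value differs from one that it held in step 1 or received in step 2. Otherwise it returns $\sum_K s_K$.

Call $\mathcal F$ *protected* if some $K\in\mathcal F$ is contained in $H$, and every $K\in\mathcal F$ contains an honest node or a neighbor of one.

**Lemma 4.2.** For a call of Coin with a protected family there is a random variable $Z$, determined by the end of the call and uniform in $\mathbb Z_q$ given everything before the call, such that either an honest agent aborts or all honest agents return $Z$.

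**Lottery.** The input is a list of *candidates* $c$, each with a family $\mathcal F_c$. In each phase the agents go through the list and append the bit Coin$(\mathcal F_c,2)$ to the *ticket* of $c$. They stop after the first phase at whose end all tickets are distinct, and order the candidates lexicographically by ticket. When all agents follow the algorithm, this order is uniform and the expected number of phases is logarithmic in the number of candidates.

**Lemma 4.3.** Let $P$ be a set of candidates with protected families. There is a uniformly distributed order on $P$ that agrees with the result of Lottery whenever Lottery ends and no honest agent has aborted.

### 4.2 Ordering by Links

An *arc* is an edge together with a direction.

**Algorithm 1.**

1. Run Wake-Up.
2. Run Lottery on the arcs $(u,v)$ of $G'$, with $\mathcal F_{(u,v)}=\{\{u\},\{v\}\}$.
3. If $(u,v)$ is the first arc, place $u$ in position 1 and $v$ in position 2.
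4. For $m=3,\dots,N$, take the first arc that leads from a placed node to an unplaced node, and place that node in position $m$.
5. The node in position $m$ outputs $r(m)$.

**Theorem 4.4.** If no $m\in(\alpha,\beta]$ has $t(m)=1$, then Algorithm 1 is an equilibrium.

With two leaders, Algorithm 1 elects $v$ with probability $\deg(v)/|E|$. So the bound of Theorem 3.3 is asymptotically tight for $k=2$.

### 4.3 Ordering Uniformly

For fairness we give a ticket to every ordered triple of nodes. The cheater may control most of these tickets, but we arrange that they cannot lead to a legal outcome. It can still make them lose, which raises the chances of all the other triples. The proof shows that the dilution caused by its own duplicates cancels this gain. That estimate is used when there are at least four duplicates. When there are fewer, we protect every ticket.

For an ordered triple $X$ of distinct nodes, let $\mathcal F_X$ consist of the three pairs contained in $X$ and all subsets of $V'$ of size $\max(N-3,2)$.

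**Algorithm 2.**

1. Run Wake-Up.
2. Run Lottery on the ordered triples $X$ of distinct nodes, with the families $\mathcal F_X$.
3. The first triple $X$ takes positions 1, 2 and 3.
4. Use Coin$(\mathcal F_X,(N-3)!)$ to select the order of the remaining nodes.
5. The node in position $m$ outputs $r(m)$.

Call the parameters *exceptional* if $\alpha=3$, $\beta\ge6$ and $t(4)=2$.

**Theorem 4.5.** Suppose that no $m\in(\alpha,\beta]$ has $0<t(m)<m/2$, and that the parameters are not exceptional. Then Algorithm 2 is a fair equilibrium. Moreover, no deviation increases the probability of any legal output vector.

By the last statement, Algorithm 2 remains an equilibrium when utilities depend on the whole output vector, provided they satisfy Solution Preference.

## 5 How Much Knowledge Does a Tiered Problem Need?

Theorems 3.1 and 4.4 give the first classification. Theorems 3.2 and 4.5 give the second.

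**Theorem 5.1.** A tiered problem has an equilibrium with $(\alpha,\beta)$-Knowledge if and only if no $m\in(\alpha,\beta]$ has $t(m)=1$.

**Theorem 5.2.** If a tiered problem has a fair equilibrium with $(\alpha,\beta)$-Knowledge, then no $m\in(\alpha,\beta]$ has $0<t(m)<m/2$. The converse holds for all parameters that are not exceptional, and in particular whenever $\alpha\ge4$.

**Corollary 5.3.** $k$-Leader Election is unbounded if and only if $k\ge2$. It has a fair equilibrium if and only if $\alpha=\beta$ or $\beta\le2k$.

*Proof.* Here $t(m)=0$ for $m\le k$, and $t(m)=k$ otherwise. Exceptional parameters have $k=2$ and $5\in(\alpha,\beta]$, where Theorem 3.2 applies. ∎

**Corollary 5.4.** Renaming, and forming teams of any fixed size $g\ge3$, have fair equilibria with no knowledge of $n$.

*Proof.* All tiers have the same size, so $m-t(m)\le t(m)$ whenever $t(m)>0$. Also $t(4)\in\{0,3\}$. ∎

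Both corollaries concern global problems on all 2-connected networks, so they answer the fifth open question of [4]. The fairness threshold is sensitive to a single seat. Tiers of sizes $3,3,6,12,24,\dots$ can be filled fairly with no knowledge of $n$, while tiers whose first two sizes are $3,4$ cannot.

## 6 Discussion

When $\beta=\infty$, the honest agents in our algorithms cannot tell that a duplication has occurred. The deterrent is that one real agent fills only one seat, so a cheater that wins too much leaves a seat vacant. This relies on Solution Preference for errors that no honest agent sees, as does the Partition algorithm of [4]. It gives no protection against an agent that is content to hold two seats under different names.

Several questions remain.

1. Does the converse in Theorem 5.2 hold for exceptional parameters? Teams of size 2 can be formed fairly once $n\ge4$ is known, and we do not know whether this knowledge is needed.
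2. Partition is not tiered, because both of its groups grow with $n$. Is it unbounded on all 2-connected networks of even size?
3. With no knowledge of $n$, and with all agents wishing to lead, must every equilibrium for two leaders elect $v$ with probability exactly $\deg(v)/|E|$?
4. Which tiered problems remain unbounded against coalitions?

## Appendix A: Proofs for the Algorithms

### A.1 Building Blocks

*Proof of Lemma 4.1.* If no honest agent ever sends its map, the outcome is erroneous. Otherwise consider the first round in which one does, and let $G'$ be its map. No honest randomness is used up to and including this round.

If some honest agent does not send $G'$ in this round, then by the connectivity of $H$ an agent that sends it has an honest neighbor that does not, and so it aborts. Hence, unless an honest agent aborts, all of them finish together with $G'$.

The neighbors in $G'$ of an honest agent are exactly the ids it heard. These are the ids of its honest neighbors and, if it is adjacent to $a$, one id that belongs to no honest agent. This gives the stated correspondence. ∎

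*Proof of Lemma 4.2.* Condition on everything before the call, and regard all honest random values of the call as drawn at its start. Choose $K_0\in\mathcal F$ with $K_0\subseteq H$, and let $x$ be the node that draws $s_{K_0}$. Put $z_{K_0}=s_{K_0}$.

For every other $K$, fix an honest node that belongs to $K$ or is adjacent to a fixed member of $K$. Let $z_K$ be the value for $K$ that it holds after step 1 or, respectively, receives from that member in step 2. If it gets no valid value, put $z_K=0$. Let $Z=\sum_K z_K$. By the check in step 3, all honest agents return $Z$ unless one of them aborts.

For each $y\in K_0\setminus\{x\}$, fix a simple path from $x$ to $y$ inside $H$. Given $\lambda\in\mathbb Z_q$, change the honest random values as follows. Add $\lambda$ to $s_{K_0}$. In its transmission to each $y$, subtract $\lambda$ from $\varphi$ on every arc of the path from $x$ to $y$. This is a bijection on the honest random values.

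In each such transmission, $\delta(x)$ decreases by $\lambda$, $\delta(y)$ increases by $\lambda$, and every other $\delta(v)$ stays the same. Since $y$ publishes nothing, no announcement in step 1 changes. Neither does any value of $\varphi$ on a link of the cheater.

The cheater's view through step 1 is therefore unchanged, and so are its messages through step 2. Hence $z_K$ is unchanged for $K\ne K_0$, and $Z$ increases by $\lambda$. Since $\lambda$ was arbitrary, $Z$ is uniform. ∎

*Proof of Lemma 4.3.* For each $c\in P$, list the bits $Z$ that Lemma 4.2 assigns to its calls. Once Lottery stops or an honest agent aborts, continue every list with fresh uniform bits.

Each bit is uniform given all earlier ones, so the lists are independent uniform infinite strings. They are almost surely distinct, and their lexicographic order is uniform. If Lottery ends without an honest abort, the tickets of $P$ are distinct prefixes of these strings, all of the same length. They are therefore in the same order. ∎

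### A.2 Orderings That Allow a Legal Outcome

**Lemma A.1.** Fix an ordering of $V'$. Suppose that the resulting honest outputs, together with an output $y$ of the cheater, form a legal vector. Let $t=t(n)$.

1. At most one of the positions $1,\dots,t$ holds a duplicate.
2. If $N=n$ or $r(n+1)>r(n)$, then at most one of the positions $1,\dots,n$ holds a duplicate.
3. If $j$ is the first position that holds a duplicate, then $y=r(j)$.

*Proof.* (1) Exactly $t$ real agents output a role smaller than $r(n)$. At least $t-1$ of them are honest, and these occupy positions among $1,\dots,t$.

(2) Every honest output is at most $r(n)$, so all $n-1$ honest agents are in the first $n$ positions.

(3) We have $j\le n$. If $j\le t$, the tier of $j$ lies within $1,\dots,n$ and the honest agents do not fill it, so $y=r(j)$. If $j>t$, the honest agents fill all seats with roles smaller than $r(n)$, so $y=r(n)=r(j)$. ∎

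### A.3 Proof of Theorem 4.4

When all agents follow the algorithm, the outcome is legal with probability 1. If $t(n)=0$ there is only one legal vector, and no deviation is profitable. So assume $t(n)\ge1$.

By Lemma 4.1, we may identify the arcs of $G$ with the arcs of $G'$ that have an honest endpoint. The families of these arcs are protected, so Lemma 4.3 gives a uniform order $\prec$ on the arcs of $G$. Let $Y$ be the role that $a$ receives when steps 3–5 are applied to $G$ and $\prec$. Then $Y$ is distributed as the output of $a$ in an honest execution. By Observation 2.2, it suffices to show that $a$ outputs $Y$ whenever the outcome is legal.

Suppose that the outcome is legal. We first show that positions 1 and 2 do not both hold duplicates. If $t(n)\ge2$, this is Lemma A.1(1). If $t(n)=1$, then either $N=n$ or $n+1\in(\alpha,\beta]$. In the latter case $t(n+1)\ne1$, so $r(n+1)>r(n)$. Either way Lemma A.1(2) applies.

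The first arc of $G'$ thus has an honest endpoint, and so it is also the first arc of $G$. Let $j$ be the first position that holds a duplicate. If $j\le2$, then $a$ has position $j$ in the run on $G$.

If $j>2$, the runs on $G$ and $G'$ begin with the same two honest nodes. As long as all placed nodes are honest, the arcs leaving them are the same in both graphs and are in the same order. By induction, both runs choose the same arc for every position up to $j$. The arc chosen for position $j$ enters a duplicate in $G'$, so it enters $a$ in $G$.

In both cases $Y=r(j)$. By Lemma A.1(3), this is the cheater's output. ∎

### A.4 Proof of Theorem 4.5

When all agents follow the algorithm, the ordering is uniform, so the algorithm is fair. Fix a legal vector $O$. We show that no deviation increases its probability, and the theorem then follows from Observation 2.2. As before, we may assume $t:=t(n)\ge1$.

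For $m\ge n$, consider a uniformly random ordering of the $n-1$ honest nodes together with $m-n+1$ further nodes. Define:

- $p_m$, the probability that every honest node receives the role it has in $O$;
- $\gamma_m$, the probability that at least two of the first three nodes are honest.

A legal vector is determined by its honest entries, so $O$ has probability $p_n$ in an honest execution.

**Step 1: which triples are protected.** Let $H^+$ consist of $H$ and its neighbors in $G'$. If $H^+\ne V'$, then $H^+\setminus H$ separates $G'$. By 2-connectivity,
$$|H^+|\ge\min(N,|H|+2)\ge\min(N,4).$$
Hence $H^+$ meets every set of size $\max(N-3,2)$.

If $X$ contains two honest nodes, then one of its pairs lies in $H$ and all of its pairs meet $H$. So $\mathcal F_X$ is protected.

If $N\le n+2$, then $H$ contains a set of size $\max(N-3,2)$. Moreover, at most one node lies outside $H^+$, so $H^+$ meets every pair. In this case every $\mathcal F_X$ is protected.

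**Step 2: the probability of $O$ under a deviation.** Let $P$ be a set of triples with protected families. By Lemmas 4.3 and 4.2, a given ordering that begins with a triple of $P$ is produced without an honest abort with probability at most
$$\frac{1}{|P|\,(N-3)!}.$$
If $N\le n+2$, take $P$ to be all triples and sum over the $p_N N!$ orderings that agree with $O$ on $H$. This gives
$$\Pr[O]\le p_N\qquad(N\le n+2).\tag{2}$$

Now let $N\ge n+3$, so that $\beta\ge6$. We claim that every ordering that agrees with $O$ on $H$ has at least two honest nodes among its first three. For $t\ge3$ this is Lemma A.1(1).

For $t\le2$, suppose that $r(n+1)=r(n)$. Then the hypothesis gives $t=t(n+1)\ge(n+1)/2$. This forces $n=3$ and $t(4)=2$, so the parameters are exceptional, a contradiction. Thus $r(n+1)>r(n)$, and Lemma A.1(2) proves the claim.

Take $P$ to be the triples with at least two honest nodes. Then $|P|\,(N-3)!=\gamma_N N!$, and so
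$$\Pr[O]\le p_N/\gamma_N\qquad(N\ge n+3).\tag{3}$$

**Step 3: dilution.** Let $h_z$ be the number of honest agents with role $z$ in $O$, and let $c_z(m)$ be the number of positions among $1,\dots,m$ with role $z$. Writing $(x)_h$ for the falling factorial,
$$p_m=\frac{\prod_z (c_z(m))_{h_z}}{(m)_{n-1}}.$$
For $n<m\le N$, put $d=m-n+1\ge2$ and $\rho_m=p_m/p_{m-1}$. If $r(m)>r(n)$, then $h_{r(m)}=0$, and
$$\rho_m=\frac dm.\tag{4}$$
If $r(m)=r(n)$, then $h_{r(m)}\le n-t$, and the hypothesis gives $t\ge m/2$. Therefore
$$\rho_m=\frac dm\cdot\frac{m-t}{m-t-h_{r(m)}}\le\frac{d(m-t)}{m(d-1)}\le\frac{d}{2(d-1)}.\tag{5}$$
In both cases $\rho_m\le1$. Hence $p_N\le p_n$, and (2) settles the case $N\le n+2$.

**Step 4: four or more duplicates.** By (3), it remains to prove that
$$p_m\le\gamma_m\,p_n\qquad\text{for } n+3\le m\le N.\tag{6}$$

If $n=3$, then $t\le2$, and Step 2 showed that $r(4)>r(3)$. So (4) applies throughout, and
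$$\frac{p_m}{p_3}=\prod_{i=4}^m\frac{i-2}{i}=\frac{6}{m(m-1)}=\gamma_m.$$

For $n\ge4$ we use induction on $m$, starting at $m=n+3$.

*Base case, $n\ge5$.* By (4) and (5), $\rho_{n+1}\le1$, $\rho_{n+2}\le3/4$ and $\rho_{n+3}\le2/3$. Hence $p_{n+3}\le p_n/2$. There are four further nodes and at least four honest ones, so the first three positions have an honest majority with probability $\gamma_{n+3}\ge1/2$.

*Base case, $n=4$.* Here $t\le3$. Formula (5) can apply at $m=5$ only if $t=3$, and it cannot apply at $m=7$. Hence $\rho_5\le4/5$, $\rho_6\le3/4$ and $\rho_7=4/7$. Therefore
$$\frac{p_7}{p_4}\le\frac{12}{35}<\frac{13}{35}=\frac{4\binom32+1}{\binom73}=\gamma_7.$$

*Inductive step.* Let $m\ge n+4$. Then $m\ge8$ and $5\le d\le m-3$, so (4) and (5) give
$$\rho_m\le\max\left(\frac58,\frac{m-3}{m}\right)=\frac{m-3}{m}.$$
A fixed further node avoids the first three positions with probability $(m-3)/m$. Given this, the first triple is uniform among the triples of the other $m-1$ nodes. Hence $\gamma_m\ge\gamma_{m-1}(m-3)/m$, and (6) passes from $m-1$ to $m$.

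Thus $\Pr[O]\le p_n$ under every deviation. ∎
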